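# A Sharp Finite-Population Exponent for Concentration with Unbounded Losses in Transductive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In transductive learning, a training set of $m$ points is drawn without replacement from a population of $N$ points. The resulting empirical process is usually controlled by Hoeffding's reduction to independent sampling, which passes through moments and gains nothing from the finiteness of the population. In this paper, we remove both limitations. If $Q'_m$ and $Q_m$ are the suprema without and with replacement, then for every function class and every $t$,

$$\mathbb P\{Q'_m\ge t\}\le\big(C_0\,\mathbb P\{Q_m\ge t\}\big)^{\gamma},\qquad \gamma=\frac1m\sum_{i=0}^{m-1}\frac N{N-i},$$

where $C_0$ is an absolute constant. The exponent is optimal for every limiting sampling fraction in $(0,1)$. Chernoff bounds are raised to the same power with no constant. As applications, we correct and sharpen the concentration inequalities for sub-Gaussian and sub-exponential classes, extend them to all Orlicz exponents, and derive transductive risk bounds.

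## 1 Introduction

Many guarantees in learning theory rest on a tail bound for the supremum of an empirical process. For independent data, such bounds are well developed for bounded classes [4, 5] and for unbounded ones [1]. Transductive learning [18] needs its own tools, because the training and test sets form a random partition of one fixed population.

The standard link between the two settings is due to [10]: convex functions of a sample sum have smaller expectation without replacement. After the bounded-difference analysis of [8], this link was used in [17] to transfer Bousquet's inequality. Our starting point is [2], which applies it to classes with sub-Gaussian and sub-exponential envelopes. For bounded classes, inequalities centered at the mean without replacement appear in [17, 15, 19]. Finite-population corrections for a single bounded function are given in [16, 3].

Hoeffding's reduction returns at best the bound for independent sampling, even when most of the population is observed. It also does not compare the tail probabilities themselves. A constant-factor comparison of tails was asked for in [9]. The related theorem of [13], for independent non-identical summands, changes the threshold by a constant factor.

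In this paper, we show that sampling without replacement improves the upper tail of every supremum by a *power*, and we determine that power. Section 2 fixes the setting, Section 3 states the inequalities, and Section 4 gives risk bounds. The proofs are in the Appendix. The contributions are the following.

- We prove a tail comparison with exponent $\gamma\approx\frac Nm\log\frac N{N-m}$, at an unchanged threshold and with no moment or envelope parameter. We show that this exponent is optimal.
- We prove a constant-free version for exponential moments. It multiplies the exponent in the Bousquet-type inequality of [17] by $\gamma$.
- We replace the variance coefficient $16(1+\beta)$ in Theorems 1 and 2 of [2] by $2/\gamma$. We also show that the envelope terms stated there are too small to be valid, and find their correct order.

## 2 Preliminaries for Transductive Learning

A population $\mathcal C=\{c_1,\dots,c_N\}$ with deterministic labels is split uniformly into $m$ training points and $u=N-m$ test points. For a loss $\ell(\mathbf w;\cdot)$ with $\mathbf w\in\mathcal W$, let $\hat R_m(\mathbf w)$, $R_u(\mathbf w)$ and $R_N(\mathbf w)$ be its averages over the training set, the test set and the population. The excess risk is $\varepsilon_u(\mathbf w)=R_u(\mathbf w)-\inf_{\mathcal W}R_u$.

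The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Numbered constants are absolute and fixed, and $C_\alpha$ depends only on $\alpha$.

**Definition 1.** For $\alpha>0$, put $\psi_\alpha(x)=e^{x^\alpha}-1$ and $\|X\|_{\psi_\alpha}=\inf\{\lambda>0:\mathbb E\psi_\alpha(|X|/\lambda)\le1\}$.

**Definition 2.** For $1\le k\le N$, put

$$\tau_k=\sum_{i=0}^{k-1}\frac N{N-i},\qquad\gamma_k=\frac{\tau_k}k.$$

We set $\tau_0=0$ and $\gamma=\gamma_m$.

**Remark 1.** The number $\tau_m$ is the expected number of independent draws needed to see $m$ distinct points. We have $\gamma\ge1+\frac{m-1}{2N}$. For $u\ge1$, comparison with an integral gives

$$\gamma\le\frac Nm\log\frac Nu\le\gamma+\frac1u.\tag{1}$$

For large $N$, $\gamma$ is about $1.39$ at $m=N/2$ and about $2.56$ at $m=0.9N$. It is unbounded as $m/N\to1$.

## 3 Concentration Inequalities with Unbounded Losses

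Let $1\le m\le N$. Let $X_1,\dots,X_m$ and $X'_1,\dots,X'_m$ be uniform samples from $\mathcal C$ with and without replacement. Their count vectors $M,M'\in\mathbb R^N$ record how often each point is drawn. Let $\mathcal F$ be a nonempty class of functions with $\mathbb Ef(X_1)=0$ and pointwise finite upper envelope $F=\sup_{f\in\mathcal F}f$. Put $\sigma^2=\sup_f\mathbb Ef(X_1)^2$ and

$$Q_m=\sup_{f\in\mathcal F}\sum_{i=1}^mf(X_i),\qquad Q'_m=\sup_{f\in\mathcal F}\sum_{i=1}^mf(X'_i).$$

These are the values of one convex function at $M$ and at $M'$.

**Theorem 1** (Tail comparison). *There is an absolute constant $C_0\ge2$ such that, for all $m\le N$ and every convex set $\mathcal K\subseteq\mathbb R^N$,*

$$\mathbb P\{M'\notin\mathcal K\}\le\big(C_0\,\mathbb P\{M\notin\mathcal K\}\big)^\gamma.$$

*In particular, $\mathbb P\{Q'_m\ge t\}\le(C_0\,\mathbb P\{Q_m\ge t\})^\gamma$ for every $t\in\mathbb R$.*

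**Theorem 2** (Comparison of exponential moments). *For every convex $\Phi:\mathbb R^N\to\mathbb R$,*

$$\mathbb Ee^{\gamma\Phi(M')}\le\big(\mathbb Ee^{\Phi(M)}\big)^\gamma.\tag{2}$$

*In particular, if $F\le b$ with $b>0$, and $v>0$ satisfies $v\ge m\sigma^2+2b\,\mathbb EQ_m$, then for $\epsilon\ge0$,*

$$\mathbb P\{Q'_m\ge\mathbb EQ_m+\epsilon\}\le\exp\Big(-\gamma\,\frac v{b^2}\,h\Big(\frac{b\epsilon}v\Big)\Big),\qquad h(s)=(1+s)\log(1+s)-s.\tag{3}$$

**Theorem 3** (Optimality of the exponent).

*(a) Let $N\to\infty$ and $m/N\to p\in(0,1)$, so that $\gamma\to\gamma(p)=\frac1p\log\frac1{1-p}$. Suppose that $\mathbb P\{Q'_m\ge t\}\le C'\,\mathbb P\{Q_m\ge t\}^{\gamma'}$ holds along this sequence for all $t$ and all one-function classes, where $C'$ and $\gamma'$ may depend on $p$. Then $\gamma'\le\gamma(p)$.*

*(b) For every $m<N$, inequality (2) fails if $\gamma$ is replaced by a number larger than $\gamma+1/u$.*

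**Remark 2.** Hoeffding's reduction gives (2) with exponent $1$, and (3) with $1$ in place of $\gamma$ is Theorem 2 of [17]. Both are improved for every $m\ge2$. For variance-type bounds on one bounded function, the larger correction of about $N/u$ is available [16, 3]. Theorem 3 shows that it cannot hold in a general comparison.

The constant $C_0$ produced by our proof is very large, so Theorem 2 is the one to use numerically. Our bounds are centered at $\mathbb EQ_m$, as in [2], and do not contain the bounds of [17, 15, 19] centered at $\mathbb EQ'_m$.

We next turn to unbounded classes.

**Theorem 4** (Classes with an Orlicz envelope). *Let $\alpha>0$ and $L=\|(\max_{i\le m}F(X_i))_+\|_{\psi_\alpha}>0$. For $\delta\in(0,1)$, put*

$$x=\frac1\gamma\log\frac2\delta,\qquad v=m\sigma^2+C_\alpha L(\mathbb EQ_m+L),\qquad r=\begin{cases}x^{1/\alpha},&\alpha\le1,\\ x/\log^{1-1/\alpha}(e+xL^2/v),&\alpha>1.\end{cases}$$

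*With probability at least $1-\delta$,*

$$Q'_m\le\mathbb EQ_m+\sqrt{2vx}+C_\alpha L(1+r).$$

*On the same event, for every $\eta\in(0,1]$,*

$$Q'_m\le(1+\eta)\mathbb EQ_m+\sqrt{\frac{2m\sigma^2}\gamma\log\frac2\delta}+\frac{C_\alpha L}\eta(1+x)^{\max\{1,1/\alpha\}}.\tag{4}$$

**Proposition 1.** *For every $\alpha\ge1$ and integer $k\ge3$, there is a one-function class, with $\gamma$ arbitrarily close to $1$, such that $\mathbb EQ_m=0$, $m\sigma^2\le1$, $\|\max_iF(X_i)\|_{\psi_\alpha}\le2$ and*

$$\mathbb P\{Q'_m\ge(k-1)\log^{1/\alpha}(1+k)\}\ge k^{-2k}.$$

**Remark 3.** At $x\asymp k\log k$, this deviation has order $x/\log^{1-1/\alpha}x$. Hence the order of $r$ is optimal for $\alpha\ge1$. Theorems 1 and 2 of [2] would bound the same deviation by $O(\sqrt x)$, so they do not hold as stated. Theorem 4 gives their valid form, with the variance coefficient $2/\gamma$ in place of $16(1+\beta)$.

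The proofs regard an independent sample as being drawn inside a uniform $m$-set, a martingale coupling in the spirit of [10, 12]. Repetitions cause part of that set to be missed, which contracts relative entropy by the factor $1/\gamma$. We obtain this from an entropy inequality used by [6] for the Kruskal–Katona theorem, and Theorem 2 follows quickly.

The difficulty in Theorem 1 is to keep the independent sample in a given half-space while preserving the whole contraction. A separating functional and a fourth-moment bound, as in [7], give the half-space constant probability. That is not enough, since conditioning on it changes which points are missed. Lemma 6 resolves this and is the main new step.

## 4 Generalization Bounds for Transductive Learning

Assume $m,u\ge1$. For the class $\{R_N(\mathbf w)-\ell(\mathbf w;\cdot)\}$ we have $\sup_{\mathcal W}(R_u-\hat R_m)=\frac N{mu}Q'_m$. Thus (4) bounds the generalization gap of any algorithm with output in $\mathcal W$, with variance term $\frac Nu\sigma\sqrt{2\log(2/\delta)/\tau_m}$.

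Fast rates transfer too. Let $\hat{\mathbf w}_m$ minimize $\hat R_m$, let $\mathbf w_N^*$ minimize $R_N$, and put $\mathcal F^*=\{\ell(\mathbf w;\cdot)-\ell(\mathbf w_N^*;\cdot):\mathbf w\in\mathcal W\}$.

**Theorem 5.** *Suppose that, for $k\in\{m,u\}$ and $\delta\in(0,1)$, an independent uniform sample of size $k$ satisfies*

$$\tfrac12\mathbb Eg(X_1)\le\frac1k\sum_{i=1}^kg(X_i)+r_k(\delta)\quad\text{for all }g\in\mathcal F^*\tag{5}$$

*with probability at least $1-\delta$. Put $\delta_k=(\delta/2)^{1/\gamma_k}/C_0$. Then, with probability at least $1-\delta$,*

$$\varepsilon_u(\hat{\mathbf w}_m)\le\frac{2N}u\,r_m(\delta_m)+r_u(\delta_u).$$

**Remark 4.** Nothing beyond (5) is assumed about the loss. If $r_k(\delta)=O((d+\log(1/\delta))/k)$ with $d\ge1$, the bound is

$$O\Big(\frac{Nd}{mu}+\Big(\frac N{u\tau_m}+\frac1{\tau_u}\Big)\log\frac2\delta\Big).$$

The additional factors $N/m$ and $N/u$ in the confidence terms of Theorems 3 and 4 of [2] do not appear.

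## 5 Conclusion

Up to an absolute constant inside the power, sampling without replacement raises every upper-tail bound for a supremum to the power $\gamma$. This exponent is optimal at each sampling fraction. It yields sharper inequalities for unbounded classes and a direct passage from inductive to transductive risk bounds. The best value of $C_0$ remains open.

## A Additional Definitions and Lemmata

We identify $\mathcal C$ with $[N]$ and write $a(S)=\sum_{i\in S}a_i$.

**Theorem 6** ([5]; [4, Theorem 12.5]). *If $F\le b$ and $v\ge m\sigma^2+2b\,\mathbb EQ_m$, then for $\lambda\ge0$,*

$$\log\mathbb Ee^{\lambda(Q_m-\mathbb EQ_m)}\le\frac v{b^2}(e^{\lambda b}-1-\lambda b).$$

**Theorem 7** (Negative association of permutations [11]). *Let $\pi$ be a uniform permutation, let $b$ be a real vector, and let the numbers $y_s$ be all nonnegative or all nonpositive. Then*

$$\mathbb E\exp\sum_sy_sb_{\pi(s)}\le\prod_s\mathbb Ee^{y_sb_{\pi(s)}}.$$

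In particular, the scalar Bernstein and Chernoff inequalities hold without replacement.

**Lemma 1** (Entropy contraction). *Let $A$ be a random $m$-subset of $[N]$ with any law. Let $\nu_k$ be the law of a uniform $k$-subset of $A$, and let $D_k$ be its relative entropy with respect to the uniform law on $k$-subsets of $[N]$. If $\Delta$ is the number of distinct points among $X_1,\dots,X_m$, then $\mathbb ED_\Delta\le D_m/\gamma$.*

*Proof.* List $A$ in uniform random order as $U_1,\dots,U_m$. Then $D_k=\sum_{i\le k}d_i$, where $d_i=\log(N-i+1)-H(U_i\mid U_{<i})$ and $H$ is Shannon entropy.

Fix $i<m$ and a value of $U_{<i}$, and put $n=N-i+1$. The variables $U_i$ and $U_{i+1}$ are distinct and have a common law $q$ on at most $n$ points. Let $H_1$ be the entropy of $q$, and let $H_2$ be the conditional entropy of $U_{i+1}$ given $U_i$. The joint law lives on a set of $q\otimes q$-measure $1-\sum_jq_j^2$, and $\sum_jq_j^2\ge e^{-H_1}$ by Jensen's inequality. So the mutual information satisfies

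$$H_1-H_2\ge-\log(1-e^{-H_1}).$$

This is the inequality $e^{H_2}\le e^{H_1}-1$ of [6]. It gives

$$\log(n-1)-H_2\ge\int_{e^{H_1}}^n\frac{dt}{t-1}\ge\frac n{n-1}(\log n-H_1).$$

Averaging over $U_{<i}$ shows that $(N-i+1)d_i/N$ is nondecreasing in $i$. The ratio $D_k/\tau_k$ is the average of its first $k$ values with weights $N/(N-i+1)$. Hence $D_k\le\tau_kD_m/\tau_m$.

When $k<N$ distinct points have been seen, one more independent draw increases $\tau_k$ by $N/(N-k)$ with probability $(N-k)/N$. The expected increase is $1$ per draw, so $\mathbb E\tau_\Delta=m$. The claim follows. ∎

**Lemma 2.** *Let $y$ be a nonzero integer vector with sum zero, let $a$ be a real vector of the same length, and let $\pi$ be a uniform permutation. Then*

$$\mathbb P\Big\{\sum_ia_iy_{\pi(i)}\ge0\Big\}\ge\frac{\sum y_i^2}{64\sum y_i^4}.$$

*Proof.* Put $\kappa=\sum y_i^4/\sum y_i^2\ge1$. Condition on the $r\ge2$ positions that receive nonzero entries, restrict both vectors accordingly, and center $a$. If $a$ is now zero, the claim is trivial. Otherwise scale both vectors to unit length, and let $s,t\in[0,1]$ be the sums of fourth powers of $a$ and of $y$. Since $r\le\sum y_i^2$ before scaling, $rt\le\kappa$.

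Call the permuted sum $Z$, and let $(r)_k$ be the falling factorial. Grouping indices by their pattern of equalities, as in [14], gives $\mathbb EZ=0$, $\mathbb EZ^2=1/(r-1)$ and

$$\mathbb EZ^4=\frac{st}r+\frac{4st+3(1-s)(1-t)}{(r)_2}+(2s-1)(2t-1)\Big(\frac6{(r)_3}+\frac9{(r)_4}\Big),$$

where terms with zero denominator are omitted. Thus $\mathbb EZ^4/(\mathbb EZ^2)^2\le rt+15\le16\kappa$. By the Hölder and Cauchy–Schwarz inequalities,

$$\frac{(\mathbb EZ^2)^3}{\mathbb EZ^4}\le(\mathbb E|Z|)^2=4(\mathbb EZ_+)^2\le4\,\mathbb EZ^2\,\mathbb P\{Z>0\}.$$

Hence $\mathbb P\{Z>0\}\ge1/(64\kappa)$. ∎

For the rest of this appendix, fix an $m$-set $A$ and a vector $a\in\mathbb R^A$ with distinct entries. Fix also a positive function $\varphi$ on subsets of $A$ that is nonincreasing under inclusion.

**Definition 3.** A *retraction* is a map $\rho:A\to A$ with $\rho\circ\rho=\rho$. Put $W_i=|\rho^{-1}(i)|$, $J=\{j:\rho(j)\ne j\}=\{j:W_j=0\}$ and $B=A\setminus J$. Define

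$$Y=\sum_{j\in J}(a_{\rho(j)}-a_j)=\sum_{i\in A}a_i(W_i-1),\qquad\omega(\rho)=\frac{m!}{|J|!\prod_{i\in B}W_i}.$$

For $0\le z<m$, let $\omega_z$ be the total weight of the retractions with $|J|=z$. Let $\mathbb P_z$ be the probability law on them proportional to $\omega$. Finally put

$$\Gamma_z=\sum_{\rho:\ |J|=z,\ Y\ge0}\omega(\rho)\varphi(J),\qquad G_z=\frac1{\omega_z}\sum_{k=0}^z2^{-k}\Gamma_{z-k}.$$

There are $|J|!/\prod_{i\in B}(W_i-1)!$ retractions with a given $W$. Their total weight is $m!/\prod_iW_i!$, the number of sequences in $A^m$ with count vector $W$. Therefore

$$\omega_z=\binom mz\operatorname{Sur}(m,m-z),$$

where $\operatorname{Sur}(m,d)$ counts the surjections $[m]\to[d]$.

Under $\mathbb P_z$, the set $J$ is uniform. Given $J$, the vector $W$ is the count vector of a uniform surjection $[m]\to B$. We call the multiset of entries of $W$ the *profile*. It is independent of $J$, and given the profile, $W$ is a uniform rearrangement of it. The identity map has $Y=0$, so

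$$G_z\ge2^{-z}m!\,\varphi(\emptyset)/\omega_z>0.\tag{6}$$

In Lemmas 3–5 we assume $1\le z\le0.45m$. We write $d=m-z>z$ and $\Lambda=\log(m/z)>0.79$.

**Lemma 3.** *Let $T=|\{i:W_i\ge3\}|$. Put $\kappa=T^{-1}\sum_{W_i\ge3}W_i^4$ if $T\ge1$, and $\kappa=1$ otherwise. Then*

$$\mathbb E_z\sum_{W_i\ge2}e^{10W_i}\le C_1z,\qquad\mathbb E_z\kappa\le C_1.$$

*Proof.* Condition on $B$ and fix $i\in B$. In a surjection with $W_i=k+1\ge2$, redirect one preimage of $i$ to another point of $B$. This can be done in $(k+1)(d-1)$ ways and gives a surjection with $W_i=k$. Each outcome arises in at most $2z$ ways, because the redirected index lies in a fiber of size at least two, and such fibers contain at most $2z$ indices in total.

With $\beta=2z/(d-1)\le\min\{2,4z/d\}$, we obtain

$$\mathbb P\{W_i=k+1\}\le\frac\beta{k+1}\mathbb P\{W_i=k\}.$$

So $\mathbb P\{W_i=k\}\le\beta^{k-1}/k!$, and the first expectation is at most $4z\sum_{k\ge2}e^{10k}2^{k-2}/k!$.

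For $k\ge3$, the redirection increases $T$ by at most one, so it at most doubles $T$. Thus $q_k=\mathbb E[T^{-1};W_i=k]$ satisfies $q_{k+1}\le4q_k/(k+1)$. By symmetry, $dq_3\le1$. Hence $\mathbb E_z\kappa\le1+6\sum_{k\ge3}k^44^{k-3}/k!$. ∎

**Lemma 4** (Large families). *If a family $\mathcal J$ of $z$-subsets of $A$ has $\mu=\mathbb P_z\{J\in\mathcal J\}\ge4z/m$, then*

$$\mathbb P_z\{J\in\mathcal J,\ Y\ge0\}\ge c\mu^2.$$

*Proof.* Choose $I$ uniformly among the $z$-subsets of $B$ that contain $\{i:W_i\ge2\}$. By symmetry, $(I,J)$ is a uniform pair of disjoint $z$-sets, independent of the profile. We have

$$Y=a(I)-a(J)+\sum_{i\in I}a_iy_i,\qquad y_i=W_i-2.$$

Given $I$, $J$ and the profile, $y$ is a uniformly permuted integer vector with sum zero. It vanishes if $T=0$. Otherwise $\sum y_i^2\ge T$ and

$$\sum y_i^4=\sum_{W_i\ge3}\big[(W_i-2)^4+(W_i-2)\big]\le T\kappa.$$

Lemmas 2 and 3 and Jensen's inequality give $\mathbb P_z\{\sum_Ia_iy_i\ge0\mid I,J\}\ge1/(64C_1)$.

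Now draw $g=\lfloor m/z\rfloor\ge2$ disjoint $z$-sets uniformly, and let $\xi$ count those in $\mathcal J$. Since $g\mu\ge2$,

$$\mathbb P_z\{I\in\mathcal J,\ J\in\mathcal J\}=\frac{\mathbb E\,\xi(\xi-1)}{g(g-1)}\ge\frac{g\mu(g\mu-1)}{g(g-1)}\ge\frac{\mu^2}2.$$

Exchanging $I$ and $J$ shows that at least half of this probability has $a(I)\ge a(J)$. The claim follows with $c=1/(256C_1)$. ∎

For small families this conclusion can fail, since $\mathcal J$ may force a point with a huge $a_j$ to be missed. The next lemma restores a few missed points instead.

**Lemma 5** (Arbitrary families). *If $\mathcal J$ is a family of $z$-subsets of $A$ with $\mathbb P_z\{J\in\mathcal J\}\ge e^{-l}$ for some $l\ge1$, then*

$$G_z\ge e^{-Cl\Lambda}\min_{\mathcal J}\varphi.$$

*Proof.* Put $K=C_2l$, where $C_2\ge1$ is a large constant chosen in Step 2. Counting the possible vectors $W$ gives

$$\omega_z\le m!\binom mz\binom{m-1}z\le m!\,(em/z)^{2z}.$$

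If $z\le2K$, the claim therefore follows from (6). Assume $z>2K$.

*Step 1: clipping.* Adding a constant to $a$ or multiplying it by a positive number preserves the event $\{Y\ge0\}$. Shift $a$ to have median zero, and let $\tilde a_i$ be $a_i$ clipped to $[-1,1]$. At most one entry of $a$ is zero, and $Km/z<m/2$. By continuity we can scale $a$ so that $\sum_i\tilde a_i^2=Km/z$. Then $O=\{i:|a_i|>1\}$ satisfies $|O|\le Km/z$.

Let $b$ be $\tilde a$ minus its mean, and put $v=m^{-1}\sum_ib_i^2$. A mean and a median differ by at most one standard deviation, so

$$K/2\le zv\le K,\qquad|b_i|\le2,\qquad|b_i-b_j|\le2.$$

Define $\tilde Y=\sum_{j\in J}(\tilde a_{\rho(j)}-\tilde a_j)=\sum_ib_i(W_i-1)$.

*Step 2: a conditional exponential moment.* Call a profile *good* if $\sum_{W_i\ge2}e^{10W_i}\le2C_1z$. By Lemma 3, this has probability at least $1/2$. Until the last display of Step 3, we condition on a good profile.

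By Cauchy–Schwarz, such a profile has at least $z/(2C_1)$ entries larger than $1$. It also has at least $m-2z\ge z/5$ entries equal to $1$. Form at least $c_1z$ disjoint pairs, each with one entry of each kind, where $c_1=\min\{1/(2C_1),1/5\}$.

Given $J$, the law of $W$ is invariant under independently swapping the two locations in each pair. Averaging $e^{\tilde Y}$ over these swaps gives the exponential of the swap average of $\tilde Y$, multiplied by one factor per pair. A pair at locations $i,i'$, with $W_i\ge2$ and $W_{i'}=1$, contributes

$$\cosh\frac{(W_i-1)(b_i-b_{i'})}2\ge\exp\frac{(b_i-b_{i'})^2}{12}.$$

Here we used $\log\cosh y\ge y^2/3$ for $|y|\le1$.

Let $v_B$ be the variance of $b$ under the uniform law on $B$. Given $J$, the mean of $(b_i-b_{i'})^2$ is at least $2v_B$, and the mean of $\tilde Y$ is $-(m/d)\,b(J)$. Jensen's inequality yields

$$\log\mathbb E[e^{\tilde Y}\mid J]\ge-2|b(J)|+c_1zv_B/6.\tag{7}$$

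Put $\epsilon=c_1/200$. Call $J$ *regular* if $|b(J)|\le\epsilon K$ and $\sum_{i\in B}b_i^2\ge dv/2$. By the Bernstein and Chernoff inequalities, $J$ is irregular with probability at most $2e^{-\epsilon^2K/3}+e^{-K/64}$.

Since $K^2\le(2zv)(z/2)\le d^2v$, a regular $J$ satisfies

$$v_B\ge v/2-\epsilon^2K^2/d^2\ge v/4.$$

For such $J$, the right side of (7) is at least $c_1K/100$. Choose $C_2$ so large that, for all $l\ge1$, this is at least $\log2$ and the probability of irregularity is at most $e^{-l}/2$. Then $\mathbb E[e^{\tilde Y};\tilde Y\ge0\mid J]\ge1$ for regular $J$, and

$$\mathbb E\big[e^{\tilde Y};\ J\in\mathcal J,\ \tilde Y\ge0\big]\ge e^{-l}/2.\tag{8}$$

*Step 3: a probability bound.* For real $y$, we have $m^{-1}\sum_ie^{yb_i}\le\exp(vy^2e^{2|y|}/2)$. Cauchy–Schwarz, Theorem 7 and goodness of the profile give

$$\mathbb Ee^{2\tilde Y}\le\Big(\mathbb Ee^{4\sum_ib_i(W_i-1)_+}\Big)^{1/2}\Big(\mathbb Ee^{-4b(J)}\Big)^{1/2}\le e^{Czv}\le e^{CK}.$$

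Applying Cauchy–Schwarz to (8), we obtain $\mathbb P\{J\in\mathcal J,\tilde Y\ge0\}\ge e^{-C_3K}$.

Let $R=\sum_{i\in O}|W_i-1|$. Theorem 7, applied to the indicator of $O$, gives

$$\mathbb Ee^R\le\exp\Big(\frac{|O|}m\sum_i\big(e^{|W_i-1|}-1\big)\Big)\le e^{CK}.$$

So $\mathbb P\{R>C_4K\}\le\frac12e^{-C_3K}$ for a large enough $C_4$. Averaging over good profiles, we get

$$\mathbb P_z(S)\ge\tfrac14e^{-C_3K},\qquad S=\{J\in\mathcal J,\ \tilde Y\ge0,\ R\le C_4K\}.\tag{9}$$

*Step 4: removing the clipping.* For $\rho\in S$, call $j\in J$ *bad* if $a_j>1$ or $a_{\rho(j)}<-1$. There are at most $R$ bad points. Define $\rho'(j)=j$ for bad $j$, and $\rho'=\rho$ elsewhere. This is a retraction whose missed set $J'$ is contained in $J$. Hence $\varphi(J')\ge\min_{\mathcal J}\varphi$.

For bad $j$, we have $\tilde a_{\rho(j)}-\tilde a_j\le0$. For every other $j\in J$, we have $a_{\rho(j)}\ge\tilde a_{\rho(j)}$ and $a_j\le\tilde a_j$. Consequently $Y(\rho')\ge\tilde Y(\rho)\ge0$.

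Let $S_k\subseteq S$ consist of the retractions with exactly $k$ bad points, and let $S'_k$ be its image under $\rho\mapsto\rho'$. We have shown that

$$\omega(S'_k)\min_{\mathcal J}\varphi\le\Gamma_{z-k}.$$

In passing from $\rho$ to $\rho'$, old fibers do not grow and new fibers are singletons. So

$$\omega(\rho')/\omega(\rho)\ge z!/(z-k)!\ge(z/e)^k.$$

Moreover, $\rho$ is determined by $\rho'$ and the set of $k$ pairs $(j,\rho(j))$ with $j$ bad. There are at most $m|O|$ candidates for such a pair. Therefore

$$\omega(S_k)\le\frac{(m|O|)^k}{k!}\Big(\frac ez\Big)^k\omega(S'_k)\le\frac{(eK)^k}{k!}e^{2k\Lambda}\omega(S'_k)\le e^{eK+2k\Lambda}\omega(S'_k).$$

Summing over $k\le\min\{z,C_4K\}$ and dividing by $\omega_z$ gives

$$\mathbb P_z(S)\min_{\mathcal J}\varphi\le e^{eK}(2e^{2\Lambda})^{C_4K}G_z.$$

Together with (9) and $\Lambda>0.79$, this proves the lemma. ∎

**Lemma 6** (A half-space costs only a constant). *For every $0\le z<m$,*

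$$\log G_z\ge\mathbb E_z\log\varphi(J)-C-2m\,\mathbf 1\{z>0.45m\}.$$

*Proof.* For $z=0$, we have $G_0=\varphi(\emptyset)$. For $z>0.45m$, use (6) and $\omega_z\le m^m\le e^mm!$.

In the remaining case, let $\mu(s)=\mathbb P_z\{\varphi(J)\ge e^sG_z\}$ for $s\ge0$. If $\mu(s)\ge4e^{-\Lambda}$, Lemma 4 gives

$$G_z\ge\Gamma_z/\omega_z\ge c\mu(s)^2e^sG_z,$$

so $\mu(s)\le Ce^{-s/2}$. Whenever $\mu(s)>0$, Lemma 5 with $l=1-\log\mu(s)$ gives $s\le Cl\Lambda$. That is, $\mu(s)\le e^{1-s/(C\Lambda)}$. Bounding a minimum by a geometric mean, we find

$$\mu(s)\le Ce^{-s/2}+\min\{4e^{-\Lambda},e^{1-s/(C\Lambda)}\}\le Ce^{-s/2}+4e^{-\Lambda/2}e^{-s/(2C\Lambda)}.$$

It follows that

$$\mathbb E_z\log\frac{\varphi(J)}{G_z}\le\int_0^\infty\mu(s)\,ds\le2C+8C\Lambda e^{-\Lambda/2},$$

which is bounded by an absolute constant. ∎

## B Proofs of Section 3

**Proof of Theorem 1.** Let $\mathcal A$ be the family of $m$-sets $A$ with $\mathbf 1_A\notin\mathcal K$. Put $P'=|\mathcal A|/\binom Nm=\mathbb P\{M'\notin\mathcal K\}$, and assume $P'>0$.

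For $A\in\mathcal A$, separate $\mathbf 1_A$ strictly from the convex hull of the finitely many count vectors in $\mathcal K$. This gives a vector $a^A$ such that every count vector $W$ with $\langle a^A,W-\mathbf 1_A\rangle\ge0$ lies outside $\mathcal K$. Strict separation survives small perturbations, so we may take the entries of $a^A$ distinct.

Let $n(B)$ be the number of members of $\mathcal A$ that contain $B$. For each $A\in\mathcal A$, use Definition 3 with $a^A$ and

$$\varphi_A(J)=1/n(A\setminus J).$$

This function is positive and nonincreasing. Every count vector that contributes to $\sum_{A,z}\Gamma_z^A$ lies outside $\mathcal K$. If its support is $B$, it contributes for at most $n(B)$ sets $A$. Hence

$$N^m\,\mathbb P\{M\notin\mathcal K\}\ge\sum_{A\in\mathcal A}\sum_z\Gamma_z^A\ge\frac12\sum_z\omega_z\sum_{A\in\mathcal A}G_z^A.\tag{10}$$

Take $A$ uniform on $\mathcal A$ in Lemma 1. Then $D_m=-\log P'$ and $\nu_d(B)=n(B)/(|\mathcal A|\binom md)$. Write $d=m-z$ and $\chi(z)=C+2m\mathbf 1\{z>0.45m\}$. Lemma 6 and Jensen's inequality give

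$$\sum_{A\in\mathcal A}G_z^A\ge|\mathcal A|\exp\big(-\chi(z)-\mathbb E_{\nu_d}\log n(B)\big)=\frac{\binom Nd}{\binom md}\,e^{-\chi(z)-D_d}.$$

Also $\mathbb P\{\Delta=d\}=N^{-m}\binom Nd\operatorname{Sur}(m,d)$. Substituting in (10), then using Jensen's inequality and Lemma 1, we obtain

$$\mathbb P\{M\notin\mathcal K\}\ge\tfrac12\,\mathbb Ee^{-\chi(m-\Delta)-D_\Delta}\ge\tfrac12\,e^{-\mathbb E\chi(m-\Delta)}\,(P')^{1/\gamma}.$$

It remains to bound $\mathbb E\chi(m-\Delta)$. We have

$$\mathbb E\Delta\ge N(1-e^{-m/N})\ge(1-e^{-1})m>0.63m.$$

Changing one draw changes $\Delta$ by at most one. The bounded-difference inequality gives $\mathbb P\{\Delta<0.55m\}\le e^{-m/100}$. Thus $\mathbb E\chi(m-\Delta)\le C+2me^{-m/100}$, which is bounded by an absolute constant.

The statement about $Q'_m$ follows because strict sublevel sets of a convex function are convex. ∎

**Proof of Theorem 2.** Let $A$ have the law on $m$-sets proportional to $e^{\gamma\Phi(\mathbf 1_A)}$. In the notation of Lemma 1,

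$$\log\mathbb Ee^{\gamma\Phi(M')}=\gamma\,\mathbb E\Phi(\mathbf 1_A)-D_m.$$

An independent sample can be generated by drawing $\Delta$, then a uniform $\Delta$-subset $B$ of $[N]$, and then a uniform surjection $[m]\to B$. Modify the middle step by drawing $A$ independently of $\Delta$ and choosing $B$ uniformly inside $A$.

The modified sequence has relative entropy $\mathbb ED_\Delta\le D_m/\gamma$ with respect to the original one. By symmetry, its count vector $\tilde M$ satisfies $\mathbb E[\tilde M\mid A]=\mathbf 1_A$. The Gibbs variational inequality and convexity give

$$\log\mathbb Ee^{\Phi(M)}\ge\mathbb E\Phi(\tilde M)-D_m/\gamma\ge\mathbb E\Phi(\mathbf 1_A)-D_m/\gamma.$$

This is (2). By Markov's inequality,

$$\mathbb P\{Q'_m\ge t\}\le\Big(\inf_{\lambda\ge0}\mathbb Ee^{\lambda(Q_m-t)}\Big)^\gamma.$$

Theorem 6 with $\lambda=b^{-1}\log(1+b\epsilon/v)$ now gives (3). ∎

**Proof of Theorem 3.** (a) The limit of $\gamma$ follows from (1). Fix $k$, and take $f=k/N-\mathbf 1_{[k]}$ and $t=mk/N$. Both tail events say that the sample misses $[k]$. Their probabilities tend to $(1-p)^k$ without replacement and to $e^{-pk}$ with replacement. So $(1-p)^k\le C'e^{-\gamma'pk}$ for every $k$, which forces $\gamma'\le\gamma(p)$.

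(b) Suppose (2) holds with an exponent $\gamma'>0$. Take $\Phi(M)=-\lambda M_1$ and let $\lambda\to\infty$. Then

$$u/N\le(1-1/N)^{m\gamma'}\le e^{-m\gamma'/N}.$$

By (1), $\gamma'\le\gamma+1/u$. ∎

**Proof of Theorem 4.** We use a one-sided form of the truncation in [1]. By scaling, assume $L=1$. Put $t_0=(\log3)^{1/\alpha}\ge1$ and $\xi_i=(F(X_i)-t_0)_+$. Markov's inequality gives $\mathbb P\{\max_i\xi_i>0\}\le1/2$.

For nondecreasing $g$ with $g(0)=0$, we have

$$g(\max_i\xi_i)\ge\sum_ig(\xi_i)\mathbf 1\{\xi_j=0\text{ for all }j<i\}.$$

Taking expectations gives $m\,\mathbb Eg(\xi_1)\le2\,\mathbb Eg(\max_i\xi_i)$. Consequently

$$m\,\mathbb P\{\xi_1>0\}\le1,\qquad m\,\mathbb E\psi_\alpha(\xi_1)\le2,\qquad\theta:=m\,\mathbb E\xi_1\le C_\alpha.$$

*The large values.* By independence, $\mathbb E\exp\sum_i\xi_i^\alpha\le e^2$. The number $\nu$ of nonzero $\xi_i$ satisfies $\mathbb P\{\nu\ge k\}\le1/k!$. So for $y\ge1$, with probability at least $1-2e^{-y}$,

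$$\sum_i\xi_i^\alpha\le y+2,\qquad\nu\le\frac{Cy}{\log(e+y)}.$$

On this event, $\sum_i\xi_i\le(y+2)^{1/\alpha}$ if $\alpha\le1$. If $\alpha>1$, Hölder's inequality gives $\sum_i\xi_i\le\nu^{1-1/\alpha}(y+2)^{1/\alpha}$.

Take $y=x+\log(2C_0)$. Since we may assume $v\ge1$, both bounds are at most $C_\alpha(1+r)$. Theorem 1, applied to a half-space, shows that

$$T':=\sum_i(F(X'_i)-t_0)_+\le C_\alpha(1+r)$$

except with probability $(2C_0e^{-y})^\gamma=\delta/2$.

*The truncated class.* Put $f_1=\min\{f,t_0\}$, so that $-\theta/m\le\mathbb Ef_1\le0$. The functions $f_1-\mathbb Ef_1$ are centered, are bounded above by $b=t_0+\theta\in[1,C_\alpha]$, and have variance at most $\sigma^2$. Their suprema $Z$ and $Z'$, with and without replacement, satisfy

$$\mathbb EZ\le\mathbb EQ_m+\theta,\qquad Q'_m\le Z'+T'.$$

For $C_\alpha$ large enough, $v\ge m\sigma^2+2b\,\mathbb EZ$. By (3), with probability at least $1-\delta/2$,

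$$Z'\le\mathbb EZ+\frac vb\,h^{-1}\Big(\frac{b^2x}v\Big)\le\mathbb EZ+\sqrt{2vx}+\frac{4bx}{\log(e+x/v)}.$$

Here we used $h^{-1}(y)\le\sqrt{2y}+4y/\log(e+y)$. When $\log(e+y)\le12$, this follows from the standard bound $h^{-1}(y)\le\sqrt{2y}+y/3$. Otherwise $s=4y/\log(e+y)\ge\sqrt{e+y}$, so $h(s)\ge\frac s2\log(1+s)\ge y$.

A union bound proves the first assertion. For (4), split $\sqrt{2vx}$ over the three terms of $v$ and use

$$\sqrt{2C_\alpha x\,\mathbb EQ_m}\le\eta\,\mathbb EQ_m+\frac{C_\alpha x}{2\eta}.\qquad∎$$

**Proof of Proposition 1.** Take $N=km^3$ and a set $S$ of $m^2$ points. Put $b=\log^{1/\alpha}(1+k)$ and $f=b\big(\mathbf 1_S-\frac1{km}\big)$. Then $\mathbb EQ_m=0$ and $m\sigma^2\le b^2/k\le1$.

The event $E$ that the independent sample meets $S$ has probability at most $1/k$. Hence $\|b\mathbf 1_E\|_{\psi_\alpha}\le1$. Since $|\max_if(X_i)|\le b\mathbf 1_E+b/(km)$, the required norm is at most $2$ for large $m$.

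As $m\to\infty$, we have $\gamma\to1$. The number of points of $S$ drawn without replacement converges in law to a Poisson variable of mean $1/k$. It equals $k$ with limiting probability $e^{-1/k}k^{-k}/k!>k^{-2k}$. On that event, $Q'_m=b(k-1/k)\ge b(k-1)$. ∎

## C Proofs of Section 4

**Proof of Theorem 5.** Write $E_Ng$, $E_mg$ and $E_ug$ for the averages of $g$ over the population, the training set and the test set. Condition (5) defines a convex set of count vectors. The training and test sets are each uniform samples without replacement. By Theorem 1 and a union bound, with probability at least $1-\delta$,

$$\tfrac12E_Ng-E_kg\le r_k(\delta_k)\quad\text{for all }g\in\mathcal F^*\text{ and }k\in\{m,u\}.$$

Let $\hat g\in\mathcal F^*$ correspond to $\hat{\mathbf w}_m$. Since $E_m\hat g\le0$,

$$E_u\hat g=E_m\hat g+\frac Nu(E_N\hat g-E_m\hat g)\le\frac{2N}u\Big(\tfrac12E_N\hat g-E_m\hat g\Big)\le\frac{2N}u\,r_m(\delta_m).$$

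Every $g\in\mathcal F^*$ has $E_Ng\ge0$, so $-E_ug\le r_u(\delta_u)$. The identity $\varepsilon_u(\hat{\mathbf w}_m)=E_u\hat g+\sup_{g\in\mathcal F^*}(-E_ug)$ completes the proof. ∎
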